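# A short proof of the descent length formula for $L_2$Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L_2$Boosting in linear regression with unit-length columns and learning parameter $0<\nu\le1$. Ehrlinger and Ishwaran (2012) found the exact number of steps that can be taken along a coordinate of maximal, nonzero absolute gradient-correlation before a given competitor overtakes it. We give a short, self-contained proof of their theorem. For $\nu<1$, each step multiplies the distance between the ratio of the two gradient-correlations and the correlation of the two columns by $1/(1-\nu)$. The theorem records when this ratio leaves $[-1,1]$. The proof needs no closed form for the predictor, no quadratic inequality and no choice between candidate crossing points. The recursion for the solution path when $\nu<1$ follows.

## 1. Introduction

Let $\mathbf y\in\mathbb R^n$ be a response and let $\mathbf X=[\mathbf X_1,\ldots,\mathbf X_p]$ be a design matrix with $p\ge2$ columns, scaled so that

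$$
\mathbf X_k^T\mathbf X_k=1,\qquad k=1,\ldots,p. \tag{1.1}
$$

The data are usually centered as well, but we will not need this. $L_2$Boosting builds a predictor of $\mathbf y$ by repeatedly regressing the residual on the best single column and adding a fraction $0<\nu\le1$ of the fit. Starting from $\mathbf F_0=\mathbf 0$, its $m$th step is

$$
k_m=\mathop{\arg\max}_{1\le k\le p}\bigl|\mathbf X_k^T\mathbf g_m\bigr|,\qquad
\mathbf F_m=\mathbf F_{m-1}+\nu\,(\mathbf X_{k_m}^T\mathbf g_m)\,\mathbf X_{k_m}, \tag{1.2}
$$

where $\mathbf g_m=\mathbf y-\mathbf F_{m-1}$. The number $\mathbf X_k^T\mathbf g_m$ is called the *gradient-correlation* of $k$. In case of a tie we keep the current coordinate if it is a maximizer, and otherwise take the maximizer of smallest index.

This is the gradient boosting algorithm of Friedman (2001) for squared error loss. For $\nu=1$ it is matching pursuit [Mallat and Zhang (1993)]. Bühlmann (2006) proved its consistency in sparse high-dimensional models, and Freund, Grigas and Mazumder (2017) obtained computational guarantees by viewing it as subgradient descent. Its exact path was described by Ehrlinger and Ishwaran (2012), hereafter EI, whose terminology we use. Their central result, Theorem 2, counts the steps along one coordinate until another becomes more favorable. They reach it by finding the $m$-step predictor in closed form, substituting it into the two gradient-correlations, and squaring. This gives a quadratic inequality in $(1-\nu)^m$, their (2.1), whose solution is left to a supplement.

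The continuous version of the question arises in least angle regression (LAR). Efron et al. (2004) compute two candidate crossing points for each competitor, one for each sign, and take the smallest positive candidate. Tibshirani et al. (2016, Section 4.2) express the candidates through the least squares residual. Gregory and Nordman (2026, Lemmas 2 and 9) identify the correct sign in advance. With one active variable, their entry criterion is the threshold in EI's theorem up to normalization. None of these results is used below.

### 1.1. Outline and contributions

Section 2 states EI's theorem (Theorem 1) and the resulting description of the solution path (Theorem 2). Both statements are theirs, and our contribution is the proof of the first. We follow the *ratio* of the two gradient-correlations. EI also consider this ratio, in their study of cycling, and our identity (2.3) for it can be recovered from their formulas. The observation made here is that the ratio is monotone, so the count can be read off directly. The only technique is the textbook one of subtracting the fixed point from an affine recursion. Section 3 compares the argument with the earlier ones, and the Appendix contains the complete proofs.

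## 2. Fixed descent analysis

Fix a coordinate $k$ and a starting predictor $\mathbf F_{k,0}$. The *descent along $k$* is obtained by using $k$ at every step:

$$
\mathbf F_{k,m}=\mathbf F_{k,m-1}+\nu\rho_{k,m}\mathbf X_k,\qquad
\text{where }\rho_{j,m}=\mathbf X_j^T(\mathbf y-\mathbf F_{k,m-1}), \tag{2.1}
$$

for $m\ge1$ and $1\le j\le p$. Once $L_2$Boosting has selected $k$, it follows this sequence for as long as $|\rho_{k,m}|$ is maximal.

### 2.1. When the direction changes

**Definition 1.** Coordinate $j$ is *more favorable* than $k$ at step $m+1$ if $|\rho_{j,m}|\le|\rho_{k,m}|$ and $|\rho_{j,m+1}|>|\rho_{k,m+1}|$.

Fix $j\ne k$, suppose that $\rho_{k,1}\neq0$, and write

$$
R=\mathbf X_j^T\mathbf X_k,\qquad d=\rho_{j,1}/\rho_{k,1},\qquad s=\operatorname{sgn}(d-R),
$$

with $\operatorname{sgn}(0)=0$. EI denote the first two quantities by $R_{j,k}$ and $d_{j,k}$. Taking the inner product of (2.1) with $\mathbf X_j$ and with $\mathbf X_k$ gives

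$$
\rho_{j,m+1}=\rho_{j,m}-\nu R\rho_{k,m},\qquad \rho_{k,m+1}=(1-\nu)\rho_{k,m}. \tag{2.2}
$$

If $\nu<1$, then $\rho_{k,m}$ never vanishes, and we may put $d_m=\rho_{j,m}/\rho_{k,m}$. Dividing the first equation by the second gives $d_{m+1}=(d_m-\nu R)/(1-\nu)$, that is,

$$
d_{m+1}-R=\frac{d_m-R}{1-\nu}. \tag{2.3}
$$

So the ratio moves geometrically away from $R$, in the direction $s$. If it starts in $[-1,1]$, it can leave only through the endpoint $s$. Its initial distance from $R$ is $|d-R|$, and the distance from $R$ to that endpoint is $1-sR$. The threshold in the theorem is the quotient of these two distances.

**Theorem 1** (EI, Theorem 2). *Assume (1.1), $0<\nu\le1$, $\rho_{k,1}\ne0$ and $|d|\le1$. If $d\ne R$, there is exactly one integer $m_{j,k}\ge1$ such that $j$ is more favorable than $k$ at step $m_{j,k}+1$. It is the largest integer $m\ge1$ satisfying*

$$
(1-\nu)^{m-1}\ \ge\ \frac{|d-R|}{1-sR}, \tag{2.4}
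$$

*where $0^0=1$. In particular, for $\nu<1$,*

$$
m_{j,k}=\left\lfloor 1+\frac{\log|d-R|-\log(1-sR)}{\log(1-\nu)}\right\rfloor. \tag{2.5}
$$

*If $d=R$, so that (2.4) holds for every $m$, then $j$ never becomes more favorable than $k$, and we set $m_{j,k}=\infty$.*

**Remark 1.** The hypotheses add nothing to those of EI. When $L_2$Boosting selects $k$, the value $|\rho_{k,1}|$ is maximal, so $|d|\le1$. The condition $\rho_{k,1}\ne0$ is needed to define $d$. If it fails for a selected coordinate, all gradient-correlations vanish and the algorithm no longer moves.

**Remark 2.** EI call $d=R$ the *repressible condition*. For $\nu<1$, it says that the ratio starts at the fixed point of (2.3). The fixed point is repelling, so a ratio that starts near it, but not on it, escapes after a delay that is logarithmic in $1/|d-R|$.

### 2.2. Recovering the solution path

Divide the sequence $k_1,k_2,\ldots$ of (1.2) into maximal runs of equal values. Let the $r$th run have direction $l_r$ and length $L_r$, and let it end at step $S_r=S_{r-1}+L_r$, where $S_0=0$. Put

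$$
\rho_j^{(r)}=\mathbf X_j^T(\mathbf y-\mathbf F_{S_{r-1}}),\qquad
R_{j,k}=\mathbf X_j^T\mathbf X_k,\qquad \nu_L=1-(1-\nu)^L .
$$

Applying Theorem 1 to each run gives the whole path.

**Theorem 2** (EI, Theorem 3). *Assume (1.1), $0<\nu<1$ and $\mathbf X^T\mathbf y\ne\mathbf 0$, and resolve ties as in Section 1. The first direction is $l_1=\arg\max_j|\mathbf X_j^T\mathbf y|$. For each run $r$ and each $j\ne l_r$, let $M_j^{(r)}$ be the value of (2.5) at $d=\rho_j^{(r)}/\rho_{l_r}^{(r)}$ and $R=R_{j,l_r}$, or $\infty$ if $d=R$. Then $L_r=\min_{j\ne l_r}M_j^{(r)}$. If this is finite, then*

$$
\begin{aligned}
\mathbf F_{S_r}&=\mathbf F_{S_{r-1}}+\nu_{L_r}\rho_{l_r}^{(r)}\mathbf X_{l_r},
&\qquad \rho_j^{(r+1)}&=\rho_j^{(r)}-\nu_{L_r}\rho_{l_r}^{(r)}R_{j,l_r},\\
l_{r+1}&=\mathop{\arg\max}_{j\ne l_r}\bigl|\rho_j^{(r+1)}\bigr|,
& L_r&=M_{l_{r+1}}^{(r)}.
\end{aligned}
$$

### 2.3. Illustration

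Take $R=1/2$ and $\nu=1/2$, so that each step doubles the distance of the ratio from $1/2$. Then $m_{j,k}$ is the number of terms of the sequence that lie in $[-1,1]$.

| $d_1,d_2,\ldots$ | Exit point | Threshold in (2.4) | $m_{j,k}$ |
|---|---|---|---|
| $0.75,\ 1,\ 1.5,\ldots$ | $+1$ | $1/2$ | $2$ |
| $0.6,\ 0.7,\ 0.9,\ 1.3,\ldots$ | $+1$ | $1/5$ | $3$ |
| $0.5,\ 0.5,\ 0.5,\ldots$ | none | $0$ | $\infty$ |
| $0.4,\ 0.3,\ 0.1,\ -0.3,\ -1.1,\ldots$ | $-1$ | $1/15$ | $4$ |

The first row has a tie at step 2, and the third is the repressible case. In the last row both $d$ and $R$ are positive, yet the ratio exits through $-1$. Only the sign of $d-R$ determines the exit.

## 3. Discussion

The earlier approaches compare two moving quantities, $|\rho_{j,m}|$ and $|\rho_{k,m}|$. In EI this leads, by way of the closed form for the predictor, to

$$
(1-\nu)^{2m}<\bigl[(1-\nu)^mR+(d-R)\bigr]^2 .
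$$

For $|R|<1$, equality holds when $(1-\nu)^m$ is $(d-R)/(1-R)$ or $-(d-R)/(1+R)$. These values correspond to the two candidates in LAR. One must then decide which is relevant and on which side of it the inequality holds, and combine the outcomes into one formula.

Passing to the ratio leaves one monotone sequence and a fixed interval. A second candidate never appears, and the sign, numerator and denominator in (2.4) each have a direct meaning. The bound $|R|\le1$ is not used, so perfectly correlated columns need no separate treatment. The closed form for the predictor is needed only afterwards, to write down the path.

Our comparison with EI rests on the derivation printed in their article. We have not seen their supplement or the related thesis of Ehrlinger (2011), and we know of no other published proof of Theorem 1. Their results on cycling and on the elastic net are not treated here.

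## Appendix: Proofs

**Proof of Theorem 1.** Let $\nu<1$. If $d=R$, then (2.3) gives $d_m=d\in[-1,1]$ for all $m$, so $j$ never becomes more favorable. Otherwise $s=\pm1$, and (2.3) shows that

$$
s\,d_m=sR+\frac{|d-R|}{(1-\nu)^{m-1}}
$$

increases to infinity from the initial value $sd\in[-1,1]$. Hence

$$
|\rho_{j,m}|\le|\rho_{k,m}|
\iff s\,d_m\le1
\iff \frac{|d-R|}{(1-\nu)^{m-1}}\le1-sR. \tag{A.1}
$$

These conditions hold from $m=1$ up to a last value of $m$, and fail afterwards. By Definition 1, that last value is $m_{j,k}$. Since $1-sR\ge sd-sR=|d-R|>0$, the final inequality in (A.1) is (2.4). Taking logarithms and dividing by $\log(1-\nu)<0$ gives (2.5).

If $\nu=1$, then (2.2) gives $\rho_{k,m}=0$ and $\rho_{j,m}=(d-R)\rho_{k,1}$ for all $m\ge2$. Thus $m_{j,k}=\infty$ if $d=R$, and $m_{j,k}=1$ otherwise. In the latter case the right side of (2.4) lies in $(0,1]$, as above, so (2.4) holds only for $m=1$. $\square$

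**Proof of Theorem 2.** The formula for $l_1$ is (1.2). At the start of run $r$, the value $|\rho_{l_r}^{(r)}|$ is maximal. It is also nonzero: by assumption if $r=1$, and because it strictly exceeds $|\rho_{l_{r-1}}^{(r)}|$ if $r>1$. So Theorem 1 applies with $k=l_r$ and $\mathbf F_{k,0}=\mathbf F_{S_{r-1}}$.

The run continues until some coordinate becomes more favorable than $l_r$, so $L_r=\min_{j\neq l_r}M_j^{(r)}$. Suppose this is finite. By (2.2), the $m$th step of the run adds $\nu(1-\nu)^{m-1}\rho_{l_r}^{(r)}\mathbf X_{l_r}$ to the predictor. Summing over $1\le m\le L_r$ gives $\mathbf F_{S_r}$, and taking the inner product of $\mathbf y-\mathbf F_{S_r}$ with $\mathbf X_j$ gives $\rho_j^{(r+1)}$.

At the next step $l_r$ is no longer a maximizer, so (1.2) selects the stated $l_{r+1}$. This coordinate is more favorable than $l_r$ at step $L_r+1$ of the descent. By the uniqueness in Theorem 1, $M_{l_{r+1}}^{(r)}=L_r$. $\square$
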